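# One Noisy Bit: A Sharp Threshold for ON-OFF Privacy in Polarized Ising Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the release of correlated binary data from a social network whose ON users require $\epsilon$-dependent differential privacy. The data follow a ferromagnetic Ising model with no external field. Consider grids and locally tree-like regular expanders at supercritical interaction strength, with each user ON independently with a fixed probability $\rho>0$. We find a sharp threshold $\epsilon_c=4\operatorname{artanh} m$, where $m$ is the spontaneous magnetization.**

**Below the threshold, the least per-user error over all mechanisms converges to $\frac12-\frac{m^2\tau}{m^2+\tau^2}$, where $\tau=\tanh(\epsilon/4)$, however small $\rho$ is. Publishing one noisy majority bit is asymptotically optimal. Every private mechanism reveals, on average and in the limit, less than one bit about a neighborhood of any fixed radius. Bounded-hop mechanisms with independent coins do no better than guessing. Above the threshold, independent randomized response has error $O(\rho)$.**

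**The converse extends to all locally convergent sequences of connected bounded-degree networks, for all but countably many interaction strengths, with the threshold set by the magnetization of the ON users. It rests on a rigidity theorem for general two-phase priors.**

## I. Introduction

A user who keeps her data private can still be exposed by friends who share theirs. Naim, Ye and El Rouayheb [1] modeled this with a Markov random field on a graph whose nodes have privacy ON or OFF. The task is to release all the data with few errors, while giving every ON user dependent differential privacy (DDP).

Their OneHop algorithm releases the OFF users' data unchanged when the budget $\epsilon$ exceeds the influence of each ON user on her neighbors. For smaller budgets it spends $\epsilon/n$ on each of the $n$ users, and on unbiased data its error then tends to $1/2$ per user. No lower bound is given in [1], which leaves three questions. What is the least achievable error? Can the cost of protecting a user be confined to her surroundings? How much is lost by decentralization?

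We study these questions for the ferromagnetic Ising model, the basic model of friends who tend to agree. When the interaction is strong, the network polarizes into one of two *phases*. We show that, below a critical budget, a small fraction of ON users then prevents the release of any local information other than a noisy copy of the phase.

### A. Related Work

DDP [2] is equivalent to Bayesian differential privacy [3]. The optimality results closest to ours concern Markov chains and restricted mechanisms. Chakrabarti et al. [5] optimize over independent noise, and Maßny et al. [6], [7] over local redaction. The idea of a buffer around a protected record comes from the Markov quilt mechanism [4].

Ghosh and Kleinberg [8] showed that a differentially private release acts like an external field. They expressed the worst inferential leakage as a magnetization and observed the resulting phase transitions. They study the *worst* differentially private mechanism, whereas our converse bounds the utility of the *best* DDP mechanism.

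The impossibility theorems of [9], [10] let the adversary hold arbitrary auxiliary information or an arbitrary prior. Here the prior is fixed and known, and the adversary knows only some of the records.

Our privacy proofs use an inequality of Ding, Song and Sun [11] and a sharp form of Birkhoff's contraction bound [16]. The description of the prior in Appendix C-A adapts arguments of Lebowitz [12] and of [13]–[15], and we claim no novelty for it. Overlaps of two posterior samples are a standard device in spin glass theory.

### B. Contribution

We prove a converse that applies to every mechanism (Theorem 1) and give two simple mechanisms (Theorem 2). Under the conditions of Section II-E, these determine the threshold and the exact asymptotic trade-off below it (Corollary 1). We verify the conditions for grids and locally tree-like regular expanders.

The main new tool is Theorem 3. It needs no Markov structure, and on an infinite network it applies even to a single ON user.

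### C. Notation

We write $X_A=(X_j)_{j\in A}$, $\sigma_A=\prod_{j\in A}X_j$ and $\bar X=\frac1n\sum_jX_j$. The ball of radius $r$ around $j$ is $B(j,r)$, and $u\sim v$ denotes an edge. For a measure $\nu$, $\nu(f)$ is the integral of $f$. We put $\operatorname{logit}p=\ln\frac p{1-p}$. Information is in bits, and $H_b$ is the binary entropy.

## II. Setting

### A. Correlation via the Ising Model

Let $G_n$ be a connected graph on a set $V_n$ of $n$ users, with degrees at most $\Delta$, where $\Delta\ge2$. For a fixed $\beta>0$, the data $X\in\{\pm1\}^{V_n}$ have law

$$\mu_n(x)\propto\exp\Big(\beta\sum_{u\sim v}x_ux_v\Big).\tag{1}$$

Let $\mu_j^{R,\pm}$ be this law with all users at distance at least $R$ from $j$ fixed to $\pm1$, and put $m_j^R=\mu_j^{R,+}(X_j)$.

On an infinite graph, $\mu_j^{R,\pm}$ converges as $R\to\infty$ to the plus or minus state $\mu^\pm$. The numbers $m_j^R$ decrease to the *magnetization* $m_j=\mu^+(X_j)$. The two states are tail trivial, and if they differ, a tail event separates them [18]. We use the FKG, GKS and GHS inequalities freely [17].

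### B. ON-OFF Privacy

The graph and the set $\Omega_n$ of ON users are public. A mechanism is any channel from $X$ to an output $Y$.

**Definition 1** ([1], [2])**.** For $\epsilon>0$, a mechanism is $\epsilon$-DDP if

$$\Pr(Y\in T\mid x_i,x_K)\le e^\epsilon\Pr(Y\in T\mid x_i',x_K)\tag{2}$$

for every ON user $i$, every finite set of users $K\not\ni i$, all values $x_i,x_i',x_K$, and every output event $T$.

### C. $k$-Hop Mechanisms

A mechanism is *$k$-hop* if each user $j$ computes $Y_j\in\{\pm1\}$ from $X_{B(j,k)}$ and her own coins, with coins independent across users. Her rule may depend on all public information. The mechanisms of [1] are 1-hop.

### D. Utility of a Mechanism

The *error* of an output $Y\in\{\pm1\}^{V_n}$ is $\frac1n\sum_j\Pr(Y_j\ne X_j)$. Let $D_n(\epsilon)$ be the least error of an $\epsilon$-DDP mechanism.

### E. Large Networks

Throughout, we assume that $(G_n,\Omega_n)$ *converges locally* to a random infinite rooted network $(G,\Omega,o)$. This means that, for each $r$, the labeled ball of radius $r$ around a uniformly random user converges in law [19]. Every bounded-degree sequence has such a subsequence.

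Put $\bar m=\mathbb E\,m_o$ and fix $M\in[0,1)$. Each result uses some of the following conditions.

- **(A1)** The function $e^+(\beta)=\frac12\mathbb E\sum_{v\sim o}\mu^+(X_oX_v)$ is continuous at $\beta$. It is nondecreasing, so this excludes at most countably many $\beta$.
- **(A2)** Almost surely, $\sup_{i\in\Omega}m_i\ge M$.
- **(A3)** $\lim_{R}\limsup_{n}\max_{i\in\Omega_n}m_i^R\le M$.
- **(A4)** The phase is global: $\liminf_n\mathbb E|\bar X|\ge\bar m$.

Define

$$\epsilon_c=4\operatorname{artanh}M,\qquad\tau=\tanh\frac\epsilon4,\qquad\theta=\frac{2M\tau}{M^2+\tau^2}.\tag{3}$$

Thus $\epsilon<\epsilon_c$ means $\tau<M$, and in that case $\theta<1$.

## III. Results Summary

Our main result is the following converse.

**Theorem 1** (One Noisy Bit)**.** *Assume (A1), (A2) and $\epsilon<\epsilon_c$. Every sequence of $\epsilon$-DDP mechanisms satisfies the following.*

*(a) For every fixed radius $r$,*
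$$\limsup_{n\to\infty}\frac1n\sum_{j}I(X_{B(j,r)};Y)\le1-H_b\Big(\frac{1+\theta}2\Big)<1.$$

*(b) If $Y\in\{\pm1\}^{V_n}$, the error is at least $(1-\bar m\theta)/2-o(1)$.*

*(c) If the mechanisms are $k$-hop for a fixed $k$, the error tends to $1/2$.*

The proof occupies Appendices A–C. The bounds cover the OFF users as well, and the bound in (a) does not depend on $r$.

The next two algorithms give the matching achievability results.

> **Algorithm 1: NoisyMajority**
>
> **Input:** data $x$ and a parameter $\theta'\in(0,1)$.
>
> 1. Let $c$ be $n^{-1/2}\sum_jx_j$, clipped to $[-1,1]$.
> 2. Draw one sign $\hat S$ with $\Pr(\hat S=1)=(1+\theta'c)/2$.
> 3. Release $Y_j=\hat S$ for every $j$.

> **Algorithm 2: Buffer**
>
> **Input:** data $x$, a radius $R\ge1$ and a parameter $h>0$.
>
> 1. Each user at distance less than $R$ from $\Omega_n$ releases her value, flipped independently with probability $1/(1+e^{2h})$.
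> 2. Every other user releases her true value.

**Theorem 2** (Achievability)**.** *Assume (A3).*

*(a) Let $\epsilon<\epsilon_c$ and $\theta'<\theta$. Then NoisyMajority is $\epsilon$-DDP for all large $n$. Under (A4), its error is at most $(1-\bar m\theta')/2+o(1)$.*

*(b) Let $\epsilon>\epsilon_c$. There are $R$ and $h>0$ with $\limsup_n\max_{i\in\Omega_n}m_i^R+h\Delta^R<\tau$. For any such pair, the 0-hop mechanism Buffer is $\epsilon$-DDP for all large $n$. Its error is at most $\Delta^R|\Omega_n|/n$, and $I(X_A;Y)\ge c_0|A|$ for every set $A$, where $c_0=c_0(\beta,\Delta,h)>0$.*

The proof is in Appendix D. Letting $\theta'\uparrow\theta$ gives the exact trade-off.

**Corollary 1.** *Under (A1)–(A4), for every $\epsilon<\epsilon_c$,*

$$\lim_{n\to\infty}D_n(\epsilon)=\frac12-\frac{\bar mM\tau}{M^2+\tau^2}.\tag{4}$$

Condition (A4) follows from (A1) when the graphs are *expanders*, that is, when every set $A$ of at most $n/2$ users has at least $\kappa|A|$ outgoing edges for a fixed $\kappa>0$. See Appendix C-C.

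**General two-phase priors.** Theorem 1 comes from a statement about a countably infinite set $V$ of users. Call $\mu=\frac12(\mu^++\mu^-)$ on $\{\pm1\}^V$ a *two-phase prior* if $\mu^\pm$ are tail trivial and there is a tail-measurable sign $S$ with $\mu^s(S=s)=1$ for $s=\pm$.

**Theorem 3** (Rigidity)**.** *Let $\mu$ be a two-phase prior and let $Y$ be $\epsilon$-DDP. Let $0\le\pi_-<\pi_+\le1$ and $\Lambda=\operatorname{logit}\pi_+-\operatorname{logit}\pi_-\in(0,\infty]$. Assume one of the following.*

*(i) Along an infinite sequence of distinct ON users, $\mu^\pm(X_i=1)\to\pi_\pm$, and $\epsilon<\Lambda$.*

*(ii) One ON user has $\mu^\pm(X_i=1)=\pi_\pm$, and $\epsilon<\Lambda/2$.*

*Then $I(X_j;Y\mid S)\to0$ along every sequence of distinct users for which $\mu^+(X_j=1)$ and $\mu^-(X_j=1)$ converge to different limits in $(0,1)$.*

**Idea of the proof.** Suppose that the output says something about many individuals beyond the phase. The adversary chooses a long list of records that is balanced between the two phases under the prior. A few extra records tip the prior either way, and privacy forces the posterior to follow. So the list must be balanced under the posterior as well. We express this through the overlap of two posterior samples. It then becomes the equality case of a Cauchy–Schwarz inequality, which holds only if the individual information vanishes.

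## IV. Special Graphs

### A. Grids and Regular Expanders

Consider the following two families.

- **Grids.** $G_n$ is a cube in $\mathbb Z^d$, $d\ge2$, and $\beta$ exceeds the critical value. Here $m$ is the spontaneous magnetization of $\mathbb Z^d$.
- **Regular expanders.** $G_n$ is a sequence of $\Delta$-regular expanders converging locally to the tree, such as random regular graphs with $\Delta\ge3$, and $(\Delta-1)\tanh\beta>1$. Here $m=\tanh\frac{\Delta h_*}{\Delta-1}$, where $h_*>0$ solves $h_*=(\Delta-1)\operatorname{artanh}(\tanh\beta\tanh h_*)$.

**Corollary 2.** *In either family, let each user be ON independently with probability $\rho\in(0,1]$, and let $\epsilon_c=4\operatorname{artanh}m$. If $\epsilon<\epsilon_c$, then in probability*

$$D_n(\epsilon)\to\frac12-\frac{m^2\tau}{m^2+\tau^2}>\frac{1-m}2,\tag{5}$$

*and for each $k$ the least $k$-hop error tends to $1/2$. If $\epsilon>\epsilon_c$, a 0-hop $\epsilon$-DDP mechanism has error at most $C\rho+o(1)$, with $C$ independent of $\rho$.*

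*Proof.* The labeled graphs converge locally in probability, so we may argue along almost surely convergent subsequences. We check (A1)–(A4) with $M=\bar m=m$. Condition (A2) is immediate. We verify (A3) with the maximum over all users, so the radius $R$ in Theorem 2(b) does not depend on $\rho$.

On $\mathbb Z^d$, the free and plus edge correlations coincide [20, Prop. 1]. The former is left-continuous in $\beta$ and the latter is right-continuous, which gives (A1). GKS gives (A3). In cubes with free boundary, $|\bar X|\to m$ in probability at every supercritical $\beta$. This follows from [20]–[22] for $d\ge3$ and from [23] for $d=2$, and it gives (A4).

On the tree, $e^+$ is a continuous function of $\beta$ and $h_*$, and $h_*$ is continuous in $\beta$. This gives (A1), and hence (A4). For (A3), use the self-avoiding walk identity [24]. It writes $\mu_i^{R,\pm}(X_i)$ as the root mean on a tree of degree at most $\Delta$. Some vertices at depth at least $R$ are fixed to $\pm1$, and some further leaves are fixed in the same way for both signs. By inequality (18) below and GKS, $m_i^R$ is at most its value on the $\Delta$-regular tree. ∎

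For example, the square grid at $\beta=0.5$ has $m\approx0.911$ and $\epsilon_c\approx6.14$. The limiting errors are as follows.

| Budget | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=4$ | $\epsilon\uparrow\epsilon_c$ | $\epsilon>\epsilon_c$ |
|---|---|---|---|---|---|
| Best mechanism | 0.272 | 0.132 | 0.052 | 0.044 | $O(\rho)$ |
| Best $k$-hop mechanism | 0.5 | 0.5 | 0.5 | 0.5 | $O(\rho)$ |

### B. Star Graphs

Take the star of [1] with infinitely many leaves. The center is uniform and is the only ON user. Each leaf independently agrees with it with probability $\gamma\in(1/2,1)$.

This is a two-phase prior whose phase is the center's value, so Theorem 3(ii) applies with $\Lambda=\infty$. At every finite $\epsilon$, the information about leaf $j$ beyond the center's value tends to zero as $j\to\infty$.

## V. Conclusion

On polarized grids and locally tree-like regular expanders, the cost of a personal privacy choice changes abruptly at $\epsilon_c$. Above it, only a bounded neighborhood is affected. Below it, any positive density of ON users affects the whole network, and one centrally computed bit is asymptotically optimal.

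We have not treated $\epsilon=\epsilon_c$, the exact error above $\epsilon_c$ at fixed $\rho$, or nonzero external fields. Theorem 1(a) concerns fixed neighborhoods and does not bound the total information $I(X;Y)$.

## Appendix A: Proof of Theorem 3

### A. Posteriors and Sparse Sequences

Let $\nu$ be the conditional law of $X$ given $Y$. It is a random probability measure with $\mathbb E\nu=\mu$. A *pattern event* is an event $E=\{X_K=x_K\}$ with $K$ finite. Let $\Phi(p)=e^\epsilon p/(1-p+e^\epsilon p)$, the map that adds $\epsilon$ to $\operatorname{logit}p$.

By Bayes' rule, (2) gives almost surely

$$\nu(X_i=x,E)\le\Phi\big(\mu(X_i=x\mid E)\big)\,\nu(E)\tag{6}$$

for every ON user $i\notin K$, each $x=\pm1$, and every pattern event with $\mu(E)>0$.

From now on we use only (6) and $\mathbb E\nu=\mu$. The latter shows that $f_l\to f$ in $L^1(\mu)$ implies $\nu(f_l)\to\nu(f)$ in $L^1$. Write

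$$\nu_s=\nu(\,\cdot\cap\{S=s\}),\qquad w_s=\nu(S=s),\qquad z(E)=\ln\frac{\mu^+(E)}{\mu^-(E)}.$$

Tail triviality implies *mixing* [18]. Under $\mu^s$, the covariance between a fixed event and any event determined outside a finite set $F$ tends to zero uniformly as $F\uparrow V$.

Call a sequence of disjoint $k$-tuples of users $W_1,W_2,\dots$ *sparse* if the following hold under each $\mu^s$:

- The law of $X_{W_t}$ converges to a law $P_s$ on $\{\pm1\}^k$.
- Any event of $X_{W_t}$ has covariance at most $2^{-t}$ in absolute value with any event of $X_{W_1},\dots,X_{W_{t-1}}$.

By mixing, any sequence of $k$-tuples in which each user appears finitely often has a sparse subsequence.

For sets $\alpha_1,\dots,\alpha_q\subseteq\{\pm1\}^k$ and $\mathbf t=(t_1,\dots,t_q)$, put $E_{\mathbf t}=\bigcap_l\{X_{W_{t_l}}\in\alpha_l\}$. Along a sparse sequence,

$$\frac1N\sum_{t\le N}\phi(X_{W_t})\to P_S(\phi)\ \text{ in }L^2(\mu),\qquad\mu^s(E_{\mathbf t})\to\prod_lP_s(\alpha_l).\tag{7}$$

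The first limit holds for every function $\phi$. The second is taken as distinct indices $t_l$ all tend to infinity.

### B. The Posterior Follows the Prior Phase

**Lemma 1.** *Under (i) or (ii), there is a constant $C$ with the following property. For each $\kappa>0$ there is a finite set $F$ such that every pattern event $E$ outside $F$ with $\mu^\pm(E)\ge\kappa$ satisfies, for each $s$,*

$$s\,z(E)\le-C\quad\Longrightarrow\quad\nu_s(E)\le e^C\nu_{-s}(E)\ \text{ a.s.}\tag{8}$$

*Proof.* Let $(a_+,b_+)=(\pi_+,\pi_-)$ and $(a_-,b_-)=(1-\pi_-,1-\pi_+)$. Then $\operatorname{logit}a_s-\operatorname{logit}b_s=\Lambda$. The premise of (8) gives $\mu(S=s\mid E)\le e^{-C}$.

It suffices to deduce $A\nu_s(E)\le B\nu(E)$ with constants $B<A\le1$ that do not depend on $\kappa$. Then $(A-B)\nu_s(E)\le\nu_{-s}(E)$, and (8) follows after enlarging $C$.

*Case (i).* Take $x=s$ in (6), and average over the first $N$ members of a sparse subsequence of the given ON users that avoids $K$. As $N\to\infty$, mixing and (7) give

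$$a_s\nu_s(E)+b_s\nu_{-s}(E)\le\Phi\big(a_s\mu(S=s\mid E)+b_s\mu(S=-s\mid E)\big)\,\nu(E).\tag{9}$$

Take $A=a_s$ and $B=\Phi(b_s+e^{-C})$. Since $\epsilon<\Lambda$, we have $B<A$ for large $C$.

*Case (ii).* We first show that the phase may be added to the side information:

$$\nu_s(X_i=x,E)\le\Phi\big(\mu^s(X_i=x\mid E)\big)\,\nu_s(E).\tag{10}$$

Take a finite $F'\supseteq K\cup\{i\}$, a finite $J\subseteq V\setminus F'$, and an event $U$ determined by $X_J$. Summing (6) over the values of $X_J$ in $U$ gives

$$\nu(X_i=x,E,U)\le\nu\big(\mathbf 1_{E\cap U}\,\Phi(\mu(X_i=x\mid E,X_J))\big).$$

Let $J\uparrow V\setminus F'$, choosing $U$ so that $\mathbf 1_U\to\mathbf 1\{S=s\}$ in $L^1(\mu)$. Then let $F'\uparrow V$. By forward and backward martingale convergence and tail triviality, the conditional probability tends to $\mu^S(X_i=x\mid E)$. This proves (10).

Fix $\delta>0$. By mixing, choose $F\ni i$ so that conditioning on any $E$ as in the lemma changes $\mu^\pm(X_i=1)$ by at most $\delta$. Apply (10) with $x=-s$ and (6) with $x=s$ to get

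$$\big(1-\Phi(1-a_s+\delta)\big)\nu_s(E)\le\nu(X_i=s,E)\le\Phi(b_s+\delta+e^{-C})\,\nu(E).$$

Since $2\epsilon<\Lambda$, we have $1-\Phi(1-a_s)>\Phi(b_s)$. Hence the left coefficient exceeds the right one for small $\delta$ and large $C$. ∎

### C. Overlaps

Fix a sparse sequence with $P_\pm$ strictly positive. Given $\nu$, draw $X$ and $X'$ independently from $\nu$, and call their phases $S$ and $S'$. For functions $\phi,\psi$ on $\{\pm1\}^k$, set

$$\phi_t(X)=\phi(X_{W_t})-P_{S(X)}(\phi),\qquad\Gamma_N(\phi,\psi)=\frac1N\sum_{t\le N}\phi_t(X)\psi_t(X').$$

Call $\phi$ *flat* if $\Gamma_N(\phi,\phi)\to0$ in $L^2$. We identify sets with their indicators. By Cauchy–Schwarz,

$$\mathbb E\,\Gamma_N(\phi,\psi)^2=\frac1{N^2}\sum_{t,t'}\mathbb E\big[\nu(\phi_t\phi_{t'})\,\nu(\psi_t\psi_{t'})\big]\le\|\Gamma_N(\phi,\phi)\|_2\,\|\Gamma_N(\psi,\psi)\|_2 .$$

So $\Gamma_N(\phi,\psi)\to0$ if either argument is flat. In particular, the flat functions form a vector space, and it contains the constants.

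By (7), the overlap of a set $\alpha$ satisfies, in $L^2$,

$$O_N^\alpha:=\frac1N\sum_{t\le N}\mathbf 1\{X_{W_t}\in\alpha,\ X'_{W_t}\in\alpha\}=P_S(\alpha)P_{S'}(\alpha)+\Gamma_N(\alpha,\alpha)+o(1).\tag{11}$$

Let $\operatorname{avg}_{\mathbf t}$ denote the average over $\{1,\dots,N\}^q$. Conditional independence gives

$$\operatorname{avg}_{\mathbf t}\mathbb E\big[\nu_s(E_{\mathbf t})\nu_{s'}(E_{\mathbf t})\big]=\mathbb E\Big[\mathbf 1\{S=s,S'=s'\}\prod_lO_N^{\alpha_l}\Big].\tag{12}$$

If every $\alpha_l$ is flat, then

$$\operatorname{avg}_{\mathbf t}\mathbb E\Big[\Big(\nu_s(E_{\mathbf t})-w_s\prod_lP_s(\alpha_l)\Big)^2\Big]\to0.\tag{13}$$

To see this, expand the square. Use (11) and (12) for the first term, and (7) for the cross term.

### D. The Rigidity Step

A *pattern* is a subset of $\{\pm1\}^k$ obtained by fixing some coordinates. Let $L(\alpha)=\ln\big(P_+(\alpha)/P_-(\alpha)\big)$.

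**Lemma 2.** *Assume (i) or (ii), and suppose that some coordinate $v_0$ has different marginals under $P_+$ and $P_-$. Split a flat pattern $\alpha$ into $\alpha_1$ and $\alpha_2$ by fixing one more coordinate. If $L(\alpha_1)\ne L(\alpha_2)$, then $\alpha_1$ and $\alpha_2$ are flat.*

*Proof. Step 1: balanced weights.* Write $L_l=L(\alpha_l)$. We choose a flat pattern $\alpha_3$ and weights $u_1,u_2>0$, $u_3\ge0$ with $\sum_lu_lL_l=0$.

If $L_1L_2<0$, take $u_1=|L_2|$, $u_2=|L_1|$, $u_3=0$ and $\alpha_3=\alpha$. Run the rest of the proof for this case first. It covers the split of the whole cube at $v_0$, and so supplies flat patterns with $L$ of either sign.

If $L_1L_2\ge0$, then $L_1+L_2\ne0$. Let $\alpha_3$ be a flat pattern with $L_3$ of the opposite sign, and take $u_1=u_2=1$ and $u_3=|L_1+L_2|/|L_3|$.

In both cases, $L_l$ takes both signs among the indices with $u_l>0$.

*Step 2: the limiting overlap.* Take any subsequence along which $(S,S',\Gamma_N(\alpha_1,\alpha_1))$ converges in law, say to $(S,S',\Gamma)$. Since $\alpha$ is flat, $\Gamma_N(\alpha_2,\alpha_2)-\Gamma_N(\alpha_1,\alpha_1)\to0$. The variables are bounded, so it suffices to prove $\Gamma=0$.

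With $\phi=\mathbf 1_{\alpha_1}$, for every $q\ge1$,

$$\mathbb E\big[\mathbf 1\{S=s,S'=s'\}\,\Gamma^q\big]=\lim_N\operatorname{avg}_{\mathbf t}\mathbb E\Big[\nu_s\Big(\prod_{l\le q}\phi_{t_l}\Big)\,\nu_{s'}\Big(\prod_{l\le q}\phi_{t_l}\Big)\Big].$$

The event $\{S=S'=s\}$ has probability $\mathbb Ew_s^2\ge1/4$. Let $\gamma_s^2$, with $\gamma_s\ge0$, be the essential supremum of $|\Gamma|$ on it. The moment identity has two consequences.

- All odd moments on $\{S=S'=s\}$ are nonnegative. Hence $\gamma_s^2$ is also the essential supremum of $\Gamma$ itself there.
- By Cauchy–Schwarz, for even $q$ the $q$th moment on $\{S=s,S'=-s\}$ is at most $(\gamma_+\gamma_-)^q$. Hence $|\Gamma|\le\gamma_+\gamma_-$ almost surely on $\{S\ne S'\}$.

*Step 3: nearly balanced side information.* Fix $s$ and a positive integer $T$. Start from the counts $\lfloor Tu_l\rfloor$. Add a constant, independent of $T$, to one count with $u_l>0$ and $sL_l<0$. This gives integers $q_l=Tu_l+O(1)$ with $s\sum_lq_lL_l\le-C-1$.

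Form $E_{\mathbf t}$ from a list containing $q_l$ copies of $\alpha_l$. By (7), Lemma 1 applies to all but a vanishing fraction of the tuples $\mathbf t$ as $N\to\infty$. For these tuples,

$$\nu_s(E_{\mathbf t})^2\le e^C\nu_s(E_{\mathbf t})\,\nu_{-s}(E_{\mathbf t}).$$

Put $p_{l,s}=P_s(\alpha_l)$, $\Gamma_1=\Gamma_2=\Gamma$ and $\Gamma_3=0$. Averaging and using (11) and (12), we obtain

$$\mathbb E\Big[\mathbf 1\{S=S'=s\}\prod_l(p_{l,s}^2+\Gamma_l)^{q_l}\Big]\le e^C\,\mathbb E\Big[\mathbf 1\{S=s,S'=-s\}\prod_l(p_{l,+}p_{l,-}+\Gamma_l)^{q_l}\Big].$$

All the bases are nonnegative, being limits of overlaps. Take $T$th roots and let $T\to\infty$. Step 2 gives

$$p_{3,s}^{2u_3}\prod_{l=1,2}(p_{l,s}^2+\gamma_s^2)^{u_l}\le(p_{3,+}p_{3,-})^{u_3}\prod_{l=1,2}(p_{l,+}p_{l,-}+\gamma_+\gamma_-)^{u_l}.$$

*Step 4: the equality case.* Multiply the inequalities for $s=+$ and $s=-$. The factors with $l=3$ cancel. For $l=1,2$,

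$$(p_{l,+}^2+\gamma_+^2)(p_{l,-}^2+\gamma_-^2)=(p_{l,+}p_{l,-}+\gamma_+\gamma_-)^2+(p_{l,+}\gamma_--p_{l,-}\gamma_+)^2 .$$

Since $u_1,u_2>0$, the last square must vanish for both values of $l$. Thus $\gamma_+=e^{L_1}\gamma_-=e^{L_2}\gamma_-$. As $L_1\ne L_2$, this forces $\gamma_+=\gamma_-=0$, and so $\Gamma=0$. ∎

### E. Completing the Proof

Bound relative entropy by $\chi^2$ divergence. For a finite set $W$ with $\mu^\pm(X_W=x)\ge\kappa$ for all $x$, this gives

$$I(X_W;Y\mid S)\le\frac1{\kappa\ln2}\sum_{s,x}\mathbb E\big|\nu_s(X_W=x)-w_s\,\mu^s(X_W=x)\big|.\tag{14}$$

Suppose that $I(X_j;Y\mid S)\ge\delta>0$ along a subsequence of the given users. Make this subsequence sparse, with $k=1$. By Lemma 2, both one-point patterns are flat. By (13) and (14), the averages of $I(X_j;Y\mid S)$ along it tend to zero. This is a contradiction. ∎

## Appendix B: Infinite Ising Networks

**Proposition 1.** *Let $G$ be an infinite connected graph with degrees at most $\Delta$, and let $\mu=\frac12(\mu^++\mu^-)$ be the mixture of its Ising states. Suppose that $m_i\to M'\ge M$ along distinct ON users and that $\epsilon<\epsilon_c$. Let $\nu$ be a random probability measure satisfying (6) and $\mathbb E\nu=\mu$, and draw $X$ from $\nu$. Then:*

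*(a) For all $r$ and $\delta>0$, $I(X_{B(j,r)};\nu\mid S)\to0$ as $j\to\infty$ with $m_j\ge\delta$.*

*(b) Almost surely, $|w_+-w_-|\le\theta$.*

*Proof.* Hypothesis (i) of Theorem 3 holds with $\pi_\pm=(1\pm M')/2$ and $\Lambda=4\operatorname{artanh}M'$.

Fix $r\ge1$ and any sequence of distinct users with magnetization at least $\delta$. Pass to a subsequence whose balls of radius $r+1$ are all isomorphic to one rooted graph $(H,j)$ and form a sparse sequence. Let $W=B(j,r)\subseteq H$ and $\partial W=H\setminus W$.

The limits $P_\pm$ are strictly positive, since the degrees are bounded. Put $f=P_+/P_-$. Three properties pass to the limit from finite volume.

1. Given $x_{\partial W}$, both $P_\pm$ equal the Ising law on $W$ with that boundary condition. So $f$ depends only on $x_{\partial W}$.
2. The law $P_-$ satisfies the FKG lattice condition.
3. The function $f$ is increasing. In finite volume, the density of the plus law with respect to the minus law is increasing. By FKG, so is its conditional expectation given $x_H$.

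Since $P_+(x_j)-P_-(x_j)\ge2\delta$, the function $f$ is not constant. Fix $u\in\partial W$ on which it depends.

*Claim.* Let $\alpha$ fix the coordinates in $D\subseteq W$. Suppose that $v\in W\setminus D$ is joined to $u$ by a path in $(W\setminus D)\cup\{u\}$. Then

$$L(\alpha,x_v=1)>L(\alpha,x_v=-1).\tag{15}$$

We have $e^{L(\alpha,x_v)}=P_-(f\mid\alpha,x_v)$, so we must show that $f$ and $x_v$ have positive covariance under $P_-(\cdot\mid\alpha)$. Take a shortest such path $Q$ and condition on all spins off $Q$. By FKG, the two conditional means have nonnegative covariance, and every conditional covariance is nonnegative.

With positive probability, the spins on $\partial W\setminus\{u\}$ make $f=c+c'x_u$ with $c'>0$. The spins on $Q$ form a ferromagnetic chain with finite fields, so $x_u$ and $x_v$ have strictly positive conditional covariance. This proves the claim.

*Proof of (a).* Order $W$ by decreasing distance from $u$ within $W\cup\{u\}$. Each vertex is then joined to $u$ by a path that avoids all earlier vertices. Apply (15) and Lemma 2 inductively, with $v_0=j$. Every pattern on an initial segment of this order is flat. Hence every function of $x_W$ is flat, and (a) follows from (13) and (14) as in Appendix A-E.

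*Proof of (b).* Apply the construction above to the given ON users. We first show that flat patterns realize a dense set of prior log-odds.

Let $Q=(j=v_0,\dots,v_r,u)$ be a geodesic, and let $\alpha$ fix $W\setminus Q$ to $+1$. Put

$$\begin{aligned}\lambda&=L(\alpha,x_j=1)-L(\alpha,x_j=-1)\\&=\operatorname{logit}P_+(x_j=1\mid\alpha)-\operatorname{logit}P_-(x_j=1\mid\alpha).\end{aligned}$$

By (15), $\lambda>0$. Given $\alpha$ and $x_{v_r}$, the spins $v_0,\dots,v_{r-1}$ form the same Ising chain under $P_+$ and $P_-$. Changing $x_{v_r}$ changes the field on $v_{r-1}$ by $2\beta$. Each further edge contracts this change by a factor $\tanh\beta$. Therefore

$$0<\lambda\le4\beta(\tanh\beta)^{r-1}.$$

By symmetry, flipping all spins of a pattern negates $L$. So every $z\in\lambda\mathbb Z$ equals $\sum_lL(\alpha_l)$ for a finite list of flat patterns.

For this list, (13) provides tuples $\mathbf t$, with distinct entries tending to infinity, along which $\nu_s(E_{\mathbf t})\to w_s\prod_lP_s(\alpha_l)$ in $L^2$ for both $s$. Pass to the limit in (9). Writing

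$$\zeta=\ln(w_+/w_-)\in[-\infty,\infty],\qquad g(z)=2\operatorname{artanh}\big(M'\tanh(z/2)\big),$$

the two resulting inequalities say that

$$|g(z+\zeta)-g(z)|\le\epsilon\quad\text{a.s.}$$

Since $r$ is arbitrary, this holds on a countable dense set of $z$, and hence for all real $z$ at once.

If $\zeta=\pm\infty$, letting $z\to\mp\infty$ gives $4\operatorname{artanh}M'\le\epsilon$, which is false. So $\zeta$ is finite. Taking $z=-\zeta/2$ gives $M'\tanh(|\zeta|/4)\le\tau$. Therefore

$$|w_+-w_-|=\tanh\frac{|\zeta|}2\le\frac{2\tau/M}{1+\tau^2/M^2}=\theta.\qquad∎$$

## Appendix C: Proof of Theorem 1

### A. The Prior Is Locally a Mixture of Two Phases

Let $t_j^{r,R}$ be the total variation distance on $B(j,r)$ between $\mu_n$ and $\frac12(\mu_j^{R,+}+\mu_j^{R,-})$.

**Lemma 3.** *Under (A1), $\lim_R\limsup_n\frac1n\sum_jt_j^{r,R}=0$ for every $r$.*

*Proof.* A subscript $h$ denotes an added uniform field $h>0$.

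*Single spins.* By GHS, $\mu_{n,h}(X_v)$ is concave in $h$. Hence $\sum_u\operatorname{Cov}_h(X_v,X_u)\le1/h$, and some sphere around $v$ of radius less than $R$ contributes at most $1/(hR)$ to this sum.

By GKS, $\mu^{R,+}_{v,h}(X_v)$ is at most the mean obtained by fixing everything beyond that sphere to $+1$. This is in turn at most the mean in $G_n$ with an extra field $\Delta\beta$ on the sphere. Applying GHS again,

$$\mu^{R,+}_{v,h}(X_v)\le\mu_{n,h}(X_v)+\frac{\Delta\beta}{hR}.$$

*Edges.* The function $X_u+X_v-X_uX_v$ is increasing. So for $u\sim v$, GKS, FKG and the last bound give

$$\mu_n(X_uX_v)\le\mu_u^{R,+}(X_uX_v)\le\mu^{R,+}_{u,h}(X_uX_v)\le\mu_{n,h}(X_uX_v)+\frac{2\Delta\beta}{h(R-1)}.$$

Let $e_n$, $e_n^R$ and $e_{n,h}$ be the result of applying $\frac1{2n}\sum_u\sum_{v\sim u}$ to the first, second and last of these correlations.

The quantity $e_{n,h}$ is the $\beta$-derivative of $\frac1n\ln Z_{n,h}$, where $Z$ is the partition function. Also $0\le\frac1n\ln(Z_{n,h}/Z_{n,0})\le h$. Thus, for every $b>0$,

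$$\int_0^b(e_n^R-e_n)\,d\beta\le h+\frac{\Delta^2b^2}{h(R-1)}.$$

With $h=R^{-1/2}$, the right side tends to zero as $R\to\infty$, uniformly in $n$.

Local convergence gives $\lim_R\lim_ne_n^R=e^+$. Since $e_n$ is nondecreasing in $\beta$, averaging over $[\beta-\delta,\beta]$ gives $\liminf_ne_n(\beta)\ge e^+(\beta-\delta)$. By (A1),

$$\lim_R\limsup_n\big(e_n^R(\beta)-e_n(\beta)\big)=0.\tag{16}$$

*Even sets.* Put $d(A)=\mu_j^{R,+}(\sigma_A)-\mu_n(\sigma_A)\ge0$. Lebowitz's inequality [12], for two ferromagnets one of which has larger couplings and fields, states that

$$d(A\triangle B)\ge\big|\mu_j^{R,+}(\sigma_A)\,\mu_n(\sigma_B)-\mu_n(\sigma_A)\,\mu_j^{R,+}(\sigma_B)\big|.$$

If $B$ is an edge, then $\mu_n(\sigma_B)\ge\tanh\beta$, and hence $d(A)\tanh\beta\le d(A\triangle B)+d(B)$.

Every even subset of $B(j,r)$ is a symmetric difference of boundedly many edges of that ball. Odd correlations vanish under both measures being compared. So $t_j^{r,R}$ is at most a constant, depending only on $r,\Delta,\beta$, times the sum of $d(B)$ over the edges of the ball.

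By GKS, the average of this sum over $j$ is at most a constant times $e_n^{R-r}-e_n$. Now apply (16). ∎

### B. From Infinite to Finite Networks

Fix $r$. Mark each user $j$ of $G_n$ with all the numbers $t_j^{r',R}$ and with

$$\iota_j=I(X_{B(j,r)};Y),\qquad\eta_j=\mathbb E\big|\mathbb E[X_j\mid Y]\big|.$$

For part (c), also add the mark $\chi_j=\mathbb E[X_jY_j]$. The marks lie in a compact space, so it suffices to treat subsequences along which the marked networks converge locally.

The limit is infinite and unimodular, that is, it obeys the mass transport principle [19]. We use the following standard consequence.

> (U) A set of vertices defined without reference to the root is almost surely empty or infinite.

Indeed, otherwise every vertex could spread one unit of mass over a finite set, whose members would receive infinite mass.

By (A2) and (U), almost surely infinitely many ON users have $m_i>M-\delta$, for every $\delta>0$. By Lemma 3 and Fatou's lemma, almost surely $\liminf_Rt_o^{r',R}=0$ for every $r'$.

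Fix a realization in the support of the limit that has both properties. There are roots $o_n$ for which the marked networks $(G_n,o_n)$ converge to it. Identify growing balls around $o_n$ with balls of $G$.

By compactness, along a further subsequence the posteriors converge in law to a random probability measure $\nu$ on the configurations of $G$. The marks $t_o^{r',R}$ show that $\mathbb E\nu=\frac12(\mu^++\mu^-)$. Each inequality (6) involves finitely many users and passes to the limit. By continuity, the limiting marks are $\iota_j=I(X_{B(j,r)};\nu)$ and $\eta_j=\mathbb E|\nu(X_j)|$.

Proposition 1 now applies. Put $I_*=1-H_b((1+\theta)/2)$. Part (b) gives $I(S;\nu)\le I_*$. Part (a) and Pinsker's inequality give, as $j\to\infty$ with $m_j\ge\delta$,

$$\iota_j\le I_*+o(1),\qquad\mathbb E\big|\nu(X_j)-m_j(w_+-w_-)\big|\to0.\tag{17}$$

So only finitely many users with $m_j\ge\delta$ have $\iota_j>I_*+\delta$ or $\eta_j>m_j\theta+\delta$. By (U), almost surely none do.

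Also $m_o>0$, by GKS, because $G$ is connected and some $m_i$ is positive. Hence $\iota_o\le I_*$ and $\eta_o\le m_o\theta$ almost surely. Taking expectations proves (a). It also proves (b), since $\Pr(Y_j\ne X_j)\ge(1-\eta_j)/2$.

For (c), choose the subsequence so that $(X,Y,\nu)$ converges jointly and each user's local channel converges. In the limit, $Y$ is again $k$-hop, and $\nu$ is the conditional law of $X$ given $(Y,\nu)$. By (17),

$$\chi_j=\mathbb E[Y_j\,\nu(X_j)]=m_j\,\mathbb E[Y_jS]+o(1).$$

Suppose that infinitely many users have $m_j\ge\delta$ and $|\chi_j|\ge\delta$. Take a subsequence whose balls $B(j,k)$ are sparse and along which $\mathbb E[Y_j\mid S=s]\to y_s$. Then $y_+\ne y_-$.

The coins are independent, so the averages of $Y_j$ along this subsequence converge to $y_S$ in $L^2$. Thus $Y$ determines $S$, and $|w_+-w_-|=1$. This contradicts Proposition 1(b). By (U), $\chi_o=0$ almost surely, which proves (c). ∎

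### C. Expanders Satisfy (A4)

This argument follows [13]. Assume (A1). By Lemma 3, the networks together with their data converge locally to $(G,o,X)$, where $X\sim\frac12(\mu^++\mu^-)$. Let $S$ be the phase, with $S=1$ when $\mu^+=\mu^-$. Then $\mathbb E[X_oS]=\bar m$.

Choose a sign $\phi_o$, determined by a bounded neighborhood of the root and its data, with $\Pr(\phi_o\ne S)\le\delta$. Evaluate the same rule at each user of $G_n$.

The phase does not depend on the root. So by mass transport, the expected number of edges with $\phi_u\ne\phi_v$ is at most $(\Delta\delta+o(1))n$. By expansion, the expected fraction of users whose $\phi_j$ differs from the majority sign $\phi^*$ is at most $\Delta\delta/\kappa+o(1)$. Therefore

$$\mathbb E|\bar X|\ge\mathbb E[\bar X\phi^*]\ge\bar m-2\delta-2\Delta\delta/\kappa-o(1).$$

Let $\delta\to0$. ∎

## Appendix D: Proof of Theorem 2

Write $\langle\cdot\rangle_\xi$ for the Ising expectation on $G_n$ with a vector $\xi$ of external fields. Ding, Song and Sun [11, Thm. 1.1] proved that, on any finite ferromagnet,

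$$\langle X_i\rangle_{\xi+\mathbf h}-\langle X_i\rangle_{\xi-\mathbf h}\le2\langle X_i\rangle_{\mathbf h}.\tag{18}$$

Here $\xi_j\in[-\infty,\infty]$ and $h_j\in[0,\infty]$ are arbitrary, provided that they are not both infinite at one vertex.

**Lemma 4.** *Let each user $j$ independently report $Z_j=X_j$, flipped with probability $1/(1+e^{2h_j})$, where $h_j\in[0,\infty]$ and $h_i<\infty$. For $K\not\ni i$ and any $x_K$, define on the possible outputs*

$$\ell(z)=\frac{\Pr(z\mid X_i=1,x_K)}{\Pr(z\mid X_i=-1,x_K)}.$$

*Then $\ln(\max\ell/\min\ell)\le4\operatorname{artanh}\langle X_i\rangle_{\mathbf h}$.*

*Proof.* Up to an additive constant, $\ln\ell(z)$ is the log-odds of $X_i$ given $z$ and $x_K$. This conditional law is an Ising model with fields $h_jz_j$ off $K$.

Let $\xi$ consist of the infinite fields that fix $x_K$, and let $\mathbf h'$ be $\mathbf h$ set to zero on $K$. By FKG, the range of $\ln\ell$ has length at most

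$$2\operatorname{artanh}\langle X_i\rangle_{\xi+\mathbf h'}-2\operatorname{artanh}\langle X_i\rangle_{\xi-\mathbf h'}.$$

This difference does not depend on $\xi_i$. Choose $\xi_i$ so that the two means are opposite. By (18) and GKS, each is then at most $\langle X_i\rangle_{\mathbf h'}\le\langle X_i\rangle_{\mathbf h}$ in absolute value. ∎

### A. NoisyMajority

Fix $i\in\Omega_n$, side information $x_K$, an output sign $s$ and a radius $R$. Let $Z$ be the data of the users at distance at least $R$ from $i$. Apply Lemma 4 with $h_j=\infty$ for these users and $h_j=0$ for the others. The log-likelihood ratio $\ln\ell$ of $Z$ then has a range of length at most $\Lambda=4\operatorname{artanh}m_i^R$.

Let $f(x)=\Pr(\hat S=s\mid x)$. Let $\tilde f(Z)$ be the same probability computed with $B(i,R-1)$ left out of the sum. Both lie in $[\frac{1-\theta'}2,\frac{1+\theta'}2]$, and they differ by at most $\Delta^R/\sqrt n$. So $f/\tilde f=1+O(n^{-1/2})$ uniformly.

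Put $\zeta=2\operatorname{artanh}\theta'$ and write

$$\tilde f=\tfrac{1-\theta'}2\,\big(1-\phi+e^\zeta\phi\big),\qquad\phi=\phi(Z)\in[0,1].$$

Let $q_\pm=\mathbb E[\phi\mid X_i=\pm1,x_K]$. If either is $0$ or $1$, they are equal and $\tilde f$ leaks nothing. Otherwise, $q_+/q_-$ and $(1-q_+)/(1-q_-)$ are both weighted averages of $\ell$. Hence the numbers $z_\pm=\operatorname{logit}q_\pm$ differ by at most $\Lambda$.

Up to a common constant, $\ln\mathbb E[\tilde f\mid X_i=\pm1,x_K]$ equals $F(z_\pm)$, where

$$F(z)=\ln\frac{1+e^{z+\zeta}}{1+e^z},\qquad F'(z)=\frac{\sinh(\zeta/2)}{\cosh(z+\zeta/2)+\cosh(\zeta/2)}.$$

The derivative is positive and decreases with $|z+\zeta/2|$. So the largest increment of $F$ over an interval of length $\Lambda$ is

$$F\Big(\frac{\Lambda-\zeta}2\Big)-F\Big(\frac{-\Lambda-\zeta}2\Big)=2\ln\frac{\cosh\frac{\Lambda+\zeta}4}{\cosh\frac{\Lambda-\zeta}4}=4\operatorname{artanh}\Big(m_i^R\tanh\frac\zeta4\Big).$$

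The privacy loss is at most this quantity plus $O(n^{-1/2})$. The condition $\theta'<\theta$ means $M\tanh(\zeta/4)<\tau$. By (A3), for a large fixed $R$ and all large $n$, the loss is below $\epsilon$ for every ON user and every $x_K$.

The error equals $\frac12(1-\theta'\,\mathbb E[\bar Xc])$, and $\bar Xc\ge|\bar X|-n^{-1/2}$. Together with (A4), this proves (a).

### B. Buffer

Since $\tau>M$, condition (A3) provides suitable $R$ and $h$. Buffer is the mechanism of Lemma 4 with $h_j=h$ at distance less than $R$ from $\Omega_n$, and $h_j=\infty$ elsewhere.

Fix an ON user $i$ and raise all fields outside $B(i,R-1)$ to $\infty$. This ball has at most $\Delta^R$ users, and the derivative of $\langle X_i\rangle$ in each field is a covariance, so it is at most $1$. Thus, for large $n$,

$$\langle X_i\rangle_{\mathbf h}\le m_i^R+h\Delta^R<\tau.$$

Since $\min\ell\le1\le\max\ell$, Lemma 4 gives $|\ln\ell|\le\epsilon$. This is (2).

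At most $\Delta^R|\Omega_n|$ users randomize, which gives the error bound.

Finally, order any set $A$ and apply the chain rule:

$$I(X_A;Y)\ge\sum_{j\in A}I\big(X_j;Y_j\mid X_{\{u\in A:\,u<j\}}\big).$$

Given the values of any other users, each value of $X_j$ has probability at least $1/(1+e^{2\beta\Delta})$. The flip probability is at most $1/(1+e^{2h})<1/2$. So each term is at least a positive constant $c_0(\beta,\Delta,h)$. This proves (b). ∎
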